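# A short proof of the stick-breaking representation of σ-stable Poisson-Kingman models with σ ≤ 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** For rational $\sigma\le 1/2$, Favaro, Lomeli, Nipoti and Teh described the stick-breaking variables of a σ-stable Poisson-Kingman model, conditionally on the total mass, in terms of Beta and Gamma random variables. Their proof is a computation with Meijer G-functions. We derive their result from one change of variable and Gauss's multiplication formula, treating $\sigma<1/2$ and $\sigma=1/2$ together. The same argument gives a representation for every real $\sigma\in(0,1/2]$, with a $2\sigma$-stable variable among its ingredients. For $\sigma>1/2$ we show that, given the total mass, a stick-breaking variable is never of the form $X/(X+Y)$ with $X$ and $Y$ positive and independent and $Y$ inverse Gamma.

**AMS 2000 subject classifications:** Primary 60G57; secondary 60E07, 62F15.

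**Keywords and phrases:** Bayesian nonparametrics, Beta-Gamma algebra, exponential tilting, Gamma mixture, σ-stable Poisson-Kingman model, size-biased sampling.

## 1. Introduction

Many discrete priors of Bayesian nonparametrics are handled in practice through a series

$$\sum_{i\ge1}V_i\prod_{j=1}^{i-1}(1-V_j)\,\delta_{Z_i},\tag{1}$$

where the locations $Z_i$ are independent draws from a base distribution. The $V_i$'s are independent Beta variables for the Dirichlet process (Sethuraman [16]) and for its two parameter extension (Perman et al. [14]). See Ishwaran and James [9] for the resulting sampling algorithms. For the wider class of σ-stable Poisson-Kingman models of Pitman [15], the conditional densities of the $V_i$'s are known, but they involve the stable density. It is therefore useful to express the $V_i$'s through familiar random variables.

For $\sigma=1/2$, Aldous and Pitman [1] gave a construction from squared Gaussian variables, conditionally on the total mass. Cerquetti [2] recently used it to simplify the representations available at that index, including the one of Favaro et al. [5] for the normalized inverse Gaussian process. James [10, 11] obtained representations for every $\sigma\in(0,1)$, but for particular laws of the total mass, such as that of the normalized generalized Gamma process.

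The result that concerns us is due to Favaro, Lomeli, Nipoti and Teh [6]. It covers every law of the total mass in the class and every rational $\sigma\le1/2$. It states that $V_i$ is conditionally distributed as $X_i/(X_i+Y_i)$, where $Y_i$ is inverse Gamma and $1/X_i$ is an exponentially tilted power of a product of Beta and Gamma variables. For $\sigma<1/2$ the only proof we know is the original one. It writes both the stable density and the density of the product as G-functions, evaluates two integrals of G-functions, and matches the results by translation and order-lowering formulae. A separate calculation with Bessel functions handles $\sigma=1/2$.

In this paper we give a proof that needs no formula for either density. It rests on one observation: *any* way of writing a positive σ-stable variable as a positive variable divided by an independent $\mathrm{Gamma}(1-\sigma)$ variable yields a stick-breaking representation. The product used in [6] provides such a factorization, as a comparison of moments shows.

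The factorizations themselves belong to an established line of work, and we claim no novelty for them. Expressing rational stable laws as Beta and Gamma products by the multiplication formula goes back to Williams [18], and our Lemma 2 is a regrouping of Lemma 2 in Simon [17]. Gamma factors of negative stable powers are studied by Jedidi and Simon [12], and the threshold $1/2$ is prominent in both [12] and [17]. Ratios of Gamma variables to exponentially tilted variables appear, in another role, in Proposition 1.1 of James [11]. Our contribution is the passage from the factorization to the stick-breaking variables.

Section 2 recalls the models and the conditional densities of the $V_i$'s. Section 3 proves the theorems of [6]. Section 4 treats irrational $\sigma<1/2$ and the obstruction for $\sigma>1/2$, and Section 5 contains closing remarks. The Appendix derives the classical formula quoted in Section 2.

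## 2. Poisson-Kingman models and size-biased sampling

Fix $\sigma\in(0,1)$, and let $(J_k)_{k\ge1}$ be the points of a Poisson process on $(0,\infty)$ with intensity $\rho(s)=\sigma s^{-1-\sigma}/\Gamma(1-\sigma)$. Their sum $T$ is distributed as the positive stable variable $S_\sigma$, defined by $\mathbb E[e^{-\lambda S_\sigma}]=e^{-\lambda^\sigma}$. Its density $f_\sigma$ is bounded, continuous and strictly positive on $(0,\infty)$.

Let $h\ge0$ satisfy $\int h f_\sigma=1$, and reweight the law of the Poisson process by $h(T)$, so that $T$ now has density $hf_\sigma$. The σ-stable Poisson-Kingman model with parameter $h$ is

$$\tilde P_{\sigma,h}=\sum_{k\ge1}\frac{J_k}{T}\,\delta_{Z_k},$$

where the $Z_k$'s are independent with a common nonatomic law $\mathcal P_0$, and are independent of the $J_k$'s. See Pitman [15] and Gnedin and Pitman [8]. The choice $h(t)\propto t^{-\theta}$, with $\theta>-\sigma$, gives the two parameter Poisson-Dirichlet process. The choice $h(t)\propto e^{-bt}$, with $b>0$, gives the normalized generalized Gamma process.

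Draw the $J_k$'s without replacement, with probabilities proportional to their sizes, and let $V_i$ be the fraction of the remaining mass removed at the $i$th draw. The mass left after $i$ draws is

$$T_i=T\prod_{j=1}^{i}(1-V_j),\qquad T_0=T.$$

The following result of Perman et al. [14] and Pitman [15] is the starting point of [6] and of Favaro and Walker [7]. A proof is included in the Appendix.

**Theorem 1.** *The model $\tilde P_{\sigma,h}$ is distributed as (1), with $(Z_i)_{i\geq1}$ independent of $(V_i)_{i\geq1}$. Given $T,V_1,\dots,V_{i-1}$, the variable $V_i$ has density $g(\cdot\mid T_{i-1})$, where, for each $t>0$, $g(\cdot\mid t)$ is the probability density*

$$g(w\mid t)=\frac{\sigma\,(tw)^{-\sigma}f_\sigma(t(1-w))}{\Gamma(1-\sigma)f_\sigma(t)},\qquad 0<w<1.\tag{2}$$

The task is thus to construct, for each $t>0$, a random variable with density (2).

## 3. The representation for rational σ ≤ 1/2

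We write $G_a$ for a Gamma variable with shape $a$ and unit scale, $B_{a,b}$ for a Beta variable, and $\mathcal{IG}(a,\lambda)$ for the law of $\lambda/G_a$. Distinct factors in a product or ratio of such variables are independent, and empty products equal one. For a positive variable $A$, the tilted law $\mathcal E_{\mathcal T}(\lambda,A)$ is $e^{-\lambda a}\,\mathbb P(A\in da)/\mathbb E[e^{-\lambda A}]$.

With $(a)_r=\Gamma(a+r)/\Gamma(a)$, one has for $r>0$

$$\mathbb E[G_a^r]=(a)_r,\qquad \mathbb E[B_{a,b}^r]=\frac{(a)_r}{(a+b)_r},\qquad \mathbb E[S_\sigma^{-r}]=\frac{(1)_{r/\sigma}}{(1)_r}.\tag{3}$$

The last identity follows by taking expectations in $S_\sigma^{-r}=\Gamma(r)^{-1}\int_0^\infty\lambda^{r-1}e^{-\lambda S_\sigma}d\lambda$. By uniqueness of Mellin transforms, finite moments of all *real* orders $r>0$ determine the law of a positive variable. Gauss's multiplication formula [4, §1.2] reads

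$$(a)_{nr}=n^{nr}\prod_{k=0}^{n-1}\Big(\frac{a+k}{n}\Big)_r,\qquad a,r>0,\quad n=1,2,\dots\tag{4}$$

Let $\sigma=u/v\le1/2$, with $u$ and $v$ coprime positive integers, and set

$$c=\frac{u^2}{v^{v/u}},\qquad L=\prod_{j=1}^{u-1}\Big(B_{\frac{2j}{v},\,\frac ju-\frac{2j}{v}}\;B_{\frac{2j-1}{v},\,\frac ju-\frac{2j}{v}}\Big)\prod_{k=2u-1}^{v-2}G_{\frac kv}.\tag{5}$$

For $\sigma<1/2$ this is the variable in equation (9) of [6], reindexed. For $\sigma=1/2$ both products are empty, so that $L=1$ and $c=1/4$. The next statement is Theorem 2 of [6], with the endpoint $\sigma=1/2$ added.

**Theorem 2.** *Let $\sigma=u/v\le1/2$ be as above, and let $T$ have density $hf_\sigma$. Given $T,V_1,\dots,V_{i-1}$, let $V_i$ be distributed as $X_i/(X_i+Y_i)$, where $X_i$ and $Y_i$ are independent and*

$$\frac1{X_i}\sim\mathcal E_{\mathcal T}\big(\lambda_i,L^{-1/u}\big),\qquad Y_i\sim\mathcal{IG}(1-\sigma,\lambda_i),\qquad \lambda_i=\frac{c}{T\prod_{j=1}^{i-1}(1-V_j)}.$$

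*If the $Z_i$'s are independent with law $\mathcal P_0$ and independent of the $V_i$'s, then (1) is distributed as $\tilde P_{\sigma,h}$.*

The proof consists of two lemmas. The first does not require $\sigma$ to be rational.

**Lemma 1.** *Let $G=G_{1-\sigma}$, and suppose that $S_\sigma\overset{d}{=}R/G$ for a positive variable $R$ independent of $G$. For $t>0$, let $R_t\sim\mathcal E_{\mathcal T}(1/t,R)$ be independent of $G$. Then $W=tG/(tG+R_t)$ has density $g(\cdot\mid t)$.*

*Proof.* Given $R$, the ratio $R/G$ is inverse Gamma. Hence

$$f_\sigma(x)=\frac{x^{\sigma-2}}{\Gamma(1-\sigma)}\,\mathbb E\big[R^{1-\sigma}e^{-R/x}\big],\tag{6}$$

and this holds for every $x>0$ because both sides are continuous. Given $R_t=r$, we have $G=\frac rt\frac{W}{1-W}$, so $W$ has conditional density

$$\frac{(r/t)^{1-\sigma}}{\Gamma(1-\sigma)}\,w^{-\sigma}(1-w)^{\sigma-2}\exp\Big\{-\frac{rw}{t(1-w)}\Big\}.$$

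Integrate this against $e^{-r/t}\,\mathbb P(R\in dr)/\mathbb E[e^{-R/t}]$. The two exponentials combine into $e^{-r/(t(1-w))}$, so by (6) at $x=t(1-w)$ the density of $W$ is

$$\frac{t\,w^{-\sigma}f_\sigma(t(1-w))}{\mathbb E[e^{-R/t}]}.\tag{7}$$

As functions of $w$, (7) and (2) are proportional probability densities, and so they are equal. □

**Lemma 2.** *With the notation (5), $S_\sigma\overset{d}{=}c\,L^{-1/u}/G_{1-\sigma}$.*

*Proof.* The parameters of the two Beta factors with index $j$ sum to $j/u$ and $(j-\sigma)/u$, respectively. Thus (3) and (4) give, for $r>0$,

$$\mathbb E[L^r]=\frac{\prod_{k=1}^{v-2}(\frac kv)_r}{\prod_{j=1}^{u-1}(\frac ju)_r(\frac{j-\sigma}u)_r}=\frac{\prod_{k=1}^{v}(\frac kv)_r}{\prod_{j=1}^{u}(\frac ju)_r(\frac{j-\sigma}u)_r}=c^{ur}\,\frac{(1)_{vr}}{(1)_{ur}\,(1-\sigma)_{ur}}.$$

In the middle step, numerator and denominator were both multiplied by $(1)_r(1-\frac1v)_r$. It follows that

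$$\mathbb E\big[(G_{1-\sigma}L^{1/u}/c)^{ur}\big]=\frac{(1)_{vr}}{(1)_{ur}}=\mathbb E[S_\sigma^{-ur}]$$

for every $r>0$, which proves the claim. □

*Proof of Theorem 2.* Condition on $T,V_1,\dots,V_{i-1}$ and put $t=T_{i-1}$, so that $\lambda_i=c/t$. By Lemma 2, Lemma 1 applies to $R=cL^{-1/u}$. In its notation, $(X_i,Y_i)$ is distributed as $(c/R_t,\;c/(tG))$. Therefore $X_i/(X_i+Y_i)$ is distributed as $tG/(tG+R_t)$, which has density $g(\cdot\mid t)$. The sequence $(T,V_1,V_2,\dots)$ thus has the law described in Theorem 1. □

Theorem 3 of [6] describes the case $\sigma=1/2$ with a different pair of variables. It is a restatement of the endpoint case just proved.

**Theorem 3.** *For $\sigma=1/2$, the conclusion of Theorem 2 also holds if $X_i$ and $Y_i$ are conditionally independent with $X_i^2\overset d=G_{3/4}$ and $Y_i^2\sim\mathcal{IG}\big(1/4,\,1/(64\,T_{i-1}^2)\big)$.*

*Proof.* Formula (4) with $n=2$ and $a=1/2$ gives $2(G_{1/4}G_{3/4})^{1/2}\overset d=G_{1/2}$. Hence, given $T_{i-1}=t$,

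$$X_i/Y_i\overset d=8t\,(G_{1/4}G_{3/4})^{1/2}\overset d=4t\,G_{1/2}.$$

This is also the law of $X_i/Y_i$ in Theorem 2, where $X_i=1$ and $Y_i\overset d=1/(4tG_{1/2})$. □

## 4. Other values of σ

Rationality was used only to produce the variable $R$. The classical subordination and Beta-Gamma identities (see Chaumont and Yor [3, Chapter 4]) supply such a variable for every $\sigma\le1/2$. With the conventions $S_1=1$ and $B_{1/2,0}=1$, define the ratio of independent variables

$$R=\frac{S_{2\sigma}^2}{4\,B_{\frac12,\frac12-\sigma}}.\tag{8}$$

**Theorem 4.** *(i) Let $\sigma\in(0,1/2]$ be real, and let $R$ be given by (8). The conclusion of Theorem 2 holds if $X_i$ and $Y_i$ are conditionally independent with*

$$1/X_i\sim\mathcal E_{\mathcal T}(1/T_{i-1},R),\qquad Y_i\sim\mathcal{IG}(1-\sigma,1/T_{i-1}).$$

*(ii) Let $\sigma\in(1/2,1)$ and $t>0$. There are no independent positive variables $X$ and $Y$, with $Y$ inverse Gamma of any parameters, such that $X/(X+Y)$ has density $g(\cdot\mid t)$.*

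*Proof.* (i) Conditioning on $S_{2\sigma}$ gives

$$\mathbb E\big[e^{-\lambda S_{2\sigma}^2S_{1/2}}\big]=\mathbb E\big[e^{-\sqrt\lambda\,S_{2\sigma}}\big]=e^{-\lambda^\sigma},$$

so $S_\sigma\overset d=S_{2\sigma}^2S_{1/2}$. Moreover $S_{1/2}\overset d=1/(4G_{1/2})$ by Lemma 2, and $G_{1/2}\overset d=B_{1/2,1/2-\sigma}\,G_{1-\sigma}$ by (3). Thus $S_\sigma\overset d=R/G_{1-\sigma}$. Given $T_{i-1}=t$, the pair $(X_i,Y_i)$ is distributed as $(1/R_t,1/(tG))$, and Lemma 1 and Theorem 1 apply as before.

(ii) Let $W$ have density $g(\cdot\mid t)$, and let $\kappa>0$. For $w>1/2$ we have $g(w\mid t)\le Cf_\sigma(t(1-w))$, with $C$ depending only on $\sigma$ and $t$. Split the expectation at $W=1/2$, substitute $x=t(1-w)$ and use (3) to obtain

$$\mathbb E\big[e^{\kappa W/(1-W)}\big]\le e^{\kappa}+\frac Ct\,\mathbb E\big[e^{\kappa t/S_\sigma}\big]=e^\kappa+\frac Ct\sum_{n\ge0}\frac{(\kappa t)^n\,\Gamma(1+n/\sigma)}{(n!)^2}.$$

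Since $1/\sigma<2$, the series converges for every $\kappa$ by Stirling's formula.

Now suppose that $W=X/(X+Y)$, with $Y=b/G_a$ independent of $X$. Then $W/(1-W)=G_aX/b$. Choose $\kappa$ so large that $p=\mathbb P(\kappa X\ge b)>0$. This gives $\mathbb E[e^{\kappa W/(1-W)}]\ge p\,\mathbb E[e^{G_a}]=\infty$, a contradiction. □

Part (ii) confirms a suggestion made at the end of Section 3 of [6], and it does so for an arbitrary positive $X$. It concerns only this form of representation, conditionally on the total mass. It does not exclude other transformations, or representations in which $T$ has been integrated out, such as those of James [10].

## 5. Discussion

Lemma 1 has a simple interpretation in terms of the reciprocal of the remaining mass. For $\sigma\le1/2$ it says that

$$\Big(\frac1{T_i}\;\Big|\;T_{i-1}=t\Big)\overset d=\frac1t+\frac{G_{1-\sigma}}{R_t}.$$

So $(1/T_i)_{i\ge0}$ is a Markov chain whose steps are Gamma variables with a random rate, and the current position affects the next step only by tilting that rate. For $\sigma=1/2$ the rate is the constant $1/4$, which tilting leaves unchanged. The chain is then a random walk with steps distributed as twice a squared standard Gaussian variable, and one recovers the construction of Aldous and Pitman [1].

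The proof also evaluates the normalizing constant of the tilted law. Comparing (7) with (2) gives

$$\mathbb E[e^{-R/t}]=\frac{\Gamma(1-\sigma)}{\sigma}\,t^{1+\sigma}f_\sigma(t).$$

This is the acceptance probability when $R_t$ is sampled exactly by proposing $R$ and accepting with probability $e^{-R/t}$. It tends to zero as $t\downarrow0$. For rational $\sigma$, Section 4 of [6] gives a better proposal. We have not studied efficient sampling of the tilted version of (8).

## Appendix

*Proof of Theorem 1.* Let $J_i^*$ be the point obtained at the $i$th draw. Until it is drawn, a given point $J_k$ has probability at least $J_k/T$ of being chosen at each step, so almost surely every point is drawn. The locations are independent and identically distributed, and they are independent of the points and of the draws. Reordering the atoms therefore gives (1), since $J_i^*/T=V_i\prod_{j<i}(1-V_j)$.

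Take $h=1$ first. The multivariate Mecke formula [13, Theorem 4.4] states that, for the Poisson process $\Pi=\{J_k\}$ and measurable $F\ge0$,

$$\mathbb E\sum_{k_1,\dots,k_n\text{ distinct}}F\big(J_{k_1},\dots,J_{k_n};\Pi\setminus\{J_{k_1},\dots,J_{k_n}\}\big)=\int\mathbb E\,F(s_1,\dots,s_n;\Pi)\prod_{i=1}^n\rho(s_i)\,ds_i.$$

Given $\Pi$, the points $s_1,\dots,s_n$ are drawn first, in this order, with probability $\prod_{i=1}^n s_i/t_{i-1}$. Here $t_n$ is the sum of the other points and $t_{i-1}=t_i+s_i$. Hence $(J_1^*,\dots,J_n^*,T_n)$ has density

$$f_\sigma(t_n)\prod_{i=1}^n\frac{s_i\rho(s_i)}{t_{i-1}}.$$

The substitution $s_i=t_{i-1}w_i$, $t_i=t_{i-1}(1-w_i)$ has Jacobian $\prod_{i=1}^n t_{i-1}$. So $(T,V_1,\dots,V_n)$ has density

$$f_\sigma(t_n)\prod_{i=1}^n\frac{\sigma(t_{i-1}w_i)^{-\sigma}}{\Gamma(1-\sigma)}=f_\sigma(t_0)\prod_{i=1}^n g(w_i\mid t_{i-1}).$$

The case $n=1$ shows that $\int_0^1g(w\mid t)\,dw=1$ for almost every $t$. The integral is continuous in $t$ by dominated convergence, so it equals one for every $t>0$. A general $h$ multiplies the joint density by $h(t_0)$, which does not change the conditional densities. □

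## References

[1] Aldous, D. and Pitman, J. (1998). The standard additive coalescent. *Ann. Probab.*, **26**, 1703–1726.

[2] Cerquetti, A. (2026). On two overlooked stick-breaking constructions of the normalized inverse Gaussian process. Preprint arXiv:2606.19306.

[3] Chaumont, L. and Yor, M. (2012). *Exercises in Probability*, 2nd ed. Cambridge University Press, Cambridge.

[4] Erdélyi, A., Magnus, W., Oberhettinger, F. and Tricomi, F.G. (1953). *Higher Transcendental Functions, Vol. I*. McGraw-Hill, New York.

[5] Favaro, S., Lijoi, A. and Prünster, I. (2012). On the stick-breaking representation of normalized inverse Gaussian priors. *Biometrika*, **99**, 663–674.

[6] Favaro, S., Lomeli, M., Nipoti, B. and Teh, Y.W. (2014). On the stick-breaking representation of σ-stable Poisson-Kingman models. *Electron. J. Statist.*, **8**, 1063–1085.

[7] Favaro, S. and Walker, S.G. (2013). Slice sampling σ-stable Poisson-Kingman mixture models. *J. Comput. Graph. Statist.*, **22**, 830–847.

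[8] Gnedin, A. and Pitman, J. (2005). Exchangeable Gibbs partitions and Stirling triangles. *Zap. Nauchn. Sem. POMI*, **325**, 83–102.

[9] Ishwaran, H. and James, L.F. (2001). Gibbs sampling methods for stick-breaking priors. *J. Amer. Statist. Assoc.*, **96**, 161–173.

[10] James, L.F. (2013). Stick-breaking PG(α, ζ)-generalized Gamma processes. Preprint arXiv:1308.6570.

[11] James, L.F. (2019). Stick-breaking Pitman-Yor processes given the species sampling size. Preprint arXiv:1908.07186.

[12] Jedidi, W. and Simon, T. (2013). Further examples of GGC and HCM densities. *Bernoulli*, **19**, 1818–1838.

[13] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.

[14] Perman, M., Pitman, J. and Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probab. Theory Related Fields*, **92**, 21–39.

[15] Pitman, J. (2003). Poisson-Kingman partitions. In *Science and Statistics: A Festschrift for Terry Speed*, IMS Lecture Notes Monograph Series **40**, 1–34.

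[16] Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica*, **4**, 639–650.

[17] Simon, T. (2011). Multiplicative strong unimodality for positive stable laws. *Proc. Amer. Math. Soc.*, **139**, 2587–2595.

[18] Williams, E.J. (1977). Some representations of stable random variables as products. *Biometrika*, **64**, 167–169.
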